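\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\sE{\mathbb{E}}\def\sP{\mathbb{P}}\def\sR{\mathbb{R}}
\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}\def\cL{\mathcal{L}}\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}
\def\eps{\varepsilon}

\begin{document}

\title{Inapproximability of Bayes-optimal control for correlated Gaussian bandits under the exponential time hypothesis}
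\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discounted Bayesian bandit with $K$ correlated Gaussian arms, prior mean zero and discount factor at least $1/2$, and ask what fraction of the optimal reward can be collected in polynomial time. When the noise variances are equal, a policy which tests two arms and then commits collects a fraction of order at least $(\log K)^{-1/2}$. Under the randomised exponential time hypothesis, we prove that no polynomial-time policy improves the exponent $1/2$, even when the prior is the squared exponential kernel on an explicit list of points. Under the same hypothesis, once an arm with known reward is added, the gain from learning cannot be efficiently approximated within any factor. When the prior variance is small relative to the noise and the horizon, equal noise variances allow a constant fraction, whereas for unequal noise variances the best exponent, under the hypothesis, is again $1/2$.
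\end{abstract}

\section{Introduction}

When the arms of a Bayesian bandit are independent, the theorem of Gittins and Jones \cite{GJ} reduces optimal play to one stopping problem for each arm. Correlation destroys this reduction. For a Gaussian prior the posterior is still explicit, but the state of the dynamic programme has a dimension which grows with the number of arms.

Several cheap decision rules have been proposed in place of the dynamic programme, including the knowledge gradient \cite{FPD,RPF} and information-directed sampling \cite{RVR}. Cohen and Treetanthiploet \cite{CT} derive such a rule from the Bellman equation itself. Their Asymptotic Randomised Control (ARC) adds a \emph{learning premium} to the expected reward of each arm, and loses $O(\|d\|)$ against the optimal policy when the prior covariance $d$ is small. However, when the prior means are tied, the whole benefit of learning is also $O(\|d\|)$. The bound therefore leaves open how much of this benefit a cheap rule can obtain.

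We answer this question for all efficient policies at once. Take $K$ correlated Gaussian arms with prior mean zero and equal noise variances, so that all expected reward is due to learning. It is not hard to obtain a fraction of order $(\log K)^{-1/2}$ of the optimal reward by ignoring all but two arms. Our main result is that, under the randomised exponential time hypothesis, no polynomial-time policy can guarantee a fraction $(\log K)^{-1/2+\eta}$, for any $\eta>0$. In particular, under this hypothesis, no efficiently computable index extends the theorem of Gittins and Jones to correlated arms, even up to a constant factor.

The hard instances are those of standard Bayesian optimisation: a squared exponential kernel, unit prior variances and unit noise. The arms are listed explicitly, so both inference and maximisation over the arms are easy. The difficulty lies in deciding what to learn. We also treat the small-variance regime for which ARC was designed. There, equal noise variances make a constant fraction easy to obtain, and asymmetric information restores the hardness.

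Section \ref{sec:results} describes the model, explains the idea of the reduction and states the results. Section \ref{sec:compare} relates them to existing policies and hardness theorems, and discusses their limitations. The proofs are in Section \ref{sec:proofs}, with two supporting arguments in the appendix.

\paragraph{Notation:} We write $[K]=\{1,\dots,K\}$, $\cL(X|Y)$ for a conditional law and $\Pi_W$ for the orthogonal projection onto a subspace $W$. For a law $\nu$ on a finite set, $\nu^n$ is its $n$-fold product, $\nu(w)$ is the mean of a function $w$, and $D(\nu)$ is the relative entropy of $\nu$ with respect to the uniform law. Logarithms are natural. The positive constants $c,C$ may change between lines and do not depend on the instance.

\section{Efficient approximation of the Bayes-optimal policy}\label{sec:results}

\subsection{Correlated Gaussian bandits}

Let $K\ge2$ and $\theta\sim N(0,d)$ in $\sR^K$. When arm $A_t=i$ is chosen at time $t$, the agent observes and receives $\theta_i+P_i^{-1/2}Z_t$. Here $P_i>0$ is a known precision and the $Z_t$ are independent standard normal variables. This is \cite[Example 2.1]{CT} with a centred prior. A policy $\varphi$ chooses arms using past observations and independent randomisation. For $\beta\in[1/2,1)$, put
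\begin{equation}\label{eq:value}
V^\varphi=(1-\beta)\,\sE\sum_{t=0}^\infty\beta^t\theta_{A_{t+1}},\qquad V=\sup_\varphi V^\varphi,\qquad H=\frac1{1-\beta}.
\end{equation}
We call $H$ the effective horizon. A policy which ignores its observations has value zero.

\begin{Example}[Squared exponential bandit]\label{ex:se}
The arms are points $x_1,\dots,x_K\in\{-1,0,1\}^p$, not necessarily distinct. All precisions equal one, and $d_{ij}=\exp(-\lambda|x_i-x_j|^2/2)$ for a rational $\lambda>0$.
\end{Example}

\begin{Example}[Bandit with a safe arm]\label{ex:safe}
Add to Example \ref{ex:se} an arm which always pays a known amount $b>0$, and write $V_b$ for the optimal value. We call $V_b-b\ge0$ the \emph{total learning premium}. It vanishes exactly when it is optimal never to explore.
\end{Example}

\begin{Example}[Small-variance bandit]\label{ex:small}
The covariance and precisions are arbitrary, subject to $H\max_iP_id_{ii}\le1$. The observations collected over one effective horizon then have total signal-to-noise ratio at most one. For fixed $\beta$ and $(P_i)$, this condition holds in the limit $d\to0$ studied in \cite{CT}.
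\end{Example}

\subsection{From policies to planners}

An instance is described by rational data: $(x_i,\lambda,\beta)$ and possibly $b$ in the first two examples, and $(d,P_i,\beta)$ otherwise. Let $N\ge K$ be the length of this description.

\begin{Definition}
A \emph{planner} is a randomised algorithm which receives an instance and then chooses arms, with access to the binary digits of its past observations. It has \emph{exponent} $e(K)$ if its $t$-th decision takes $O\big((tN)^{e(K)}\big)$ steps. It has \emph{ratio} $\rho(K)$ on a class of bandits if its policy satisfies $V^\varphi\ge V/\rho(K)$ on every instance of the class with $K$ sufficiently large.
\end{Definition}

Polynomial time corresponds to a constant exponent. Our lower bounds use the randomised exponential time hypothesis (see \cite{IPZ}).

\begin{Assumption}\label{H:eth}
There is $c>0$ such that no randomised algorithm with error probability at most $1/3$ decides $3$-SAT on $n$ variables in time $O(2^{cn})$.
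\end{Assumption}

\subsection{Learning premia and hidden subspaces (idea of the reduction)}

Write $\theta_i=\langle v_i,g\rangle$, where $g$ is a standard Gaussian vector, and suppose $|v_i|=1$. If many nearly orthogonal arms lie close to a subspace of dimension much less than $H$, the agent can learn all of them and select the best. If every subspace of dimension somewhat larger than $H$ is almost orthogonal to all but a few arms, we shall see that even an adaptive agent gains little.

We encode an independent set problem in this alternative. Each arm is built from a long random tuple of pairwise non-adjacent vertices of a graph. A large independent set contains many of the tuples, and their arms lie close to a common subspace. The squared exponential kernel acts like a high tensor power, which greatly magnifies the difference between the dimension of this subspace and that of the whole space. The main work is the converse. When there is no large independent set, we must exclude every subspace which the agent could explore, including those which correspond to no set of vertices.

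\subsection{Statement of the main results}

\begin{Theorem}[Hardness for the squared exponential prior]\label{thm:se}
Suppose that (H.\ref{H:eth}) holds and let $\eta\in(0,1/4)$ be rational. Consider squared exponential bandits with $p\le(\log K)^7$ and $\log H\le(\log K)^\eta$.
\begin{enumerate}[(i)]
\item No bounded-error randomised algorithm running in time $O\big(N^{(\log K)^{\eta/7}}\big)$ distinguishes
\[
V\ge(\log K)^{1/2-\eta}\qquad\text{from}\qquad V\le(\log K)^\eta.
\]
\item No planner with exponent $(\log K)^{\eta/7}$ has ratio $(\log K)^{1/2-\eta}$.
\end{enumerate}
\end{Theorem}

For comparison, an agent who knows $\theta$ earns at most $\sqrt{2\log K}$ in these bandits. The same instances show that it is hard to decide whether to explore at all.

\begin{Theorem}[Hardness of the learning premium]\label{thm:premium}
In the setting of Theorem \ref{thm:se}, with a safe arm added, no algorithm as in (i) distinguishes $V_b=b$ from $V_b\ge(\log K)^{1/2-\eta}\,b$. In particular, under (H.\ref{H:eth}), the total learning premium cannot be approximated within any factor in polynomial time.
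\end{Theorem}

The exponent $1/2$ is attained by the policy in Section \ref{sec:twoarm}.

\begin{Theorem}[Guarantee for the two-arm policy]\label{thm:two}
Let $d$ be any covariance matrix, let all precisions equal one, and put $\delta^2=\max_{i,j}\Var(\theta_i-\theta_j)$. The two-arm policy $\varphi$ satisfies
\[
V\le C\min\big\{\sqrt{\log K},\,1+\delta\sqrt H\big\}\,V^\varphi
\]
for a universal constant $C$.
\end{Theorem}

\begin{Theorem}[Small variance and asymmetric information]\label{thm:small}
Consider small-variance bandits.
\begin{enumerate}[(i)]
\item If the precisions are equal, a constant ratio can be attained with $O(K^2)$ arithmetic operations. For arbitrary precisions, the same holds for the ratio $C\sqrt{\log K}$.
\item Suppose that (H.\ref{H:eth}) holds. Fix a rational $\eta\in(0,1/4)$ and an integer $C_0\ge0$. No planner with exponent $(\log K)^{\eta/7}$ has ratio $(\log K)^{1/2-\eta}$, even on the instances with $\max_iP_i\le1$, $H\le\log K$ and $H\Tr d\le K^{-C_0}$.
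\end{enumerate}
\end{Theorem}

\subsection{Summary of the two-arm policy}\label{sec:twoarm}

Suppose that all precisions equal one. Let $\bar H=\lceil H\rceil$ and let $d_{[ij]}$ be the covariance matrix of $(\theta_i,\theta_j)$.
\begin{enumerate}
\item Choose the pair $i\ne j$ which maximises
\[
s_{ij}^2=(1,-1)\,d_{[ij]}\big(d_{[ij]}+I_2/\bar H\big)^{-1}d_{[ij]}\,(1,-1)^\top.
\]
\item Play each of these two arms $\bar H$ times.
\item From then on, play whichever of them had the larger posterior mean after step 2.
\end{enumerate}
The quantity $s_{ij}^2$ is the variance of the posterior mean of $\theta_i-\theta_j$ after step 2.

\section{Comparison with earlier work on bandits and hardness}\label{sec:compare}

\subsection{Policies for Bayesian bandits}

For independent arms, multiplicative guarantees are available even where the Gittins index is not optimal. Guha and Munagala \cite{GM} give constant-factor approximations to the optimal reward for finite horizons and under various constraints. Sellke and Valiant \cite{SV} show that Thompson sampling makes at most twice the optimal expected number of mistakes.

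For correlated arms, Theorem \ref{thm:se} applies to every polynomial-time implementation of ARC, the knowledge gradient, information-directed sampling, Thompson sampling or an upper confidence bound rule. It also applies to look-ahead of depth $(\log K)^{\eta/8}$ with polynomial branching. Weaknesses of individual rules are discussed in \cite{EFG,RVR,CT}; under (H.\ref{H:eth}), no efficient repair can produce a constant ratio.

Theorem \ref{thm:small} is consistent with the error bound in \cite[Theorem 2.2]{CT}, whose constant depends on the problem. It shows that this error can be almost the whole benefit of learning when information is asymmetric.

\subsection{Hardness results and techniques}

Intractability is known for restless bandits \cite{PT}, for the value of information in graphical models \cite{KG} and for active search \cite{Jiang}. These results use specially designed dynamics or discrete priors. In linear bandits, computing an optimistic action can be hard when the action set is given implicitly \cite{DHK}. We know of no earlier inapproximability result for the Bayes-optimal reward of a static Gaussian bandit with explicitly listed arms.

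Our reductions borrow several ideas. Passing to long tuples of vertices is the birthday repetition of Aaronson, Impagliazzo and Moshkovitz \cite{AIM}. Entropy and counting arguments for such tuples were developed for the densest subgraph problem by Braverman et al.\ \cite{BKRW} and Manurangsi \cite{M17}, and combined with subsampling by Chalermsook et al.\ \cite{Chal}. Conditioning on a few samples to obtain approximate independence is taken from \cite{RT,BH}, and the information gain calculation follows Srinivas et al.\ \cite{SKKS}. The new steps are the passage from vertex sets to arbitrary subspaces of the kernel's feature space (Lemmas \ref{lem:count} and \ref{lem:subspace}) and its use against adaptive policies (Lemma \ref{lem:adaptive}).

Theorem \ref{thm:small}(ii) is closer to known results. In the small-variance regime the posterior means behave like a controlled random walk, as in online prediction. Our proof parallels Manurangsi's reduction from biclique to Littlestone dimension \cite{M23}, and uses the counting argument of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}.

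\subsection{Limitations}

The lower bounds are conditional, worst-case and asymptotic in $K$. The dimension $p$ grows as a power of $\log K$, so they say nothing about kernels in a fixed dimension. They determine the exponent of $\log K$ but not factors of lower order. Finally, they concern the ratio of rewards and give no corresponding separation for the ratio of regrets.

\section{Proofs of the main results}\label{sec:proofs}

We write $\theta_i=\langle v_i,g\rangle$ throughout. By \eqref{eq:value}, $V^\varphi$ is the average of $\sE\theta_{A_{t+1}}$ over a geometric $t$ with mean $H-1$. Since $\beta\ge1/2$, we have $\beta^H\ge1/4$. We use two standard facts.
\begin{enumerate}[(F1)]
\item Let $X=\sum_tc_t\xi_t$, where each $\xi_t$ is standard normal given the past, the $c_t$ are predictable and $\sum_tc_t^2\le s^2$. Then $\sE e^{yX}\le e^{y^2s^2/2}$ for all $y$. Hence $\sP(X>x)\le e^{-x^2/(2s^2)}$ for $x>0$, and the maximum of $n$ such variables has mean at most $s\sqrt{2\log n}$.
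\item For probability densities $f_1,f_0$, we have $\int(\sqrt{f_1}-\sqrt{f_0})^2\le\KL(f_1\|f_0)$.
\end{enumerate}

\subsection{Analysis of the explore-then-commit policies}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Put $s=\max s_{ij}$ and $\chi=\max_j|d_{1j}-d_{11}|$. Exploration has expected reward zero, so $V^\varphi=\beta^{2\bar H}s/\sqrt{2\pi}\ge cs$. For any linear statistic $X$ of the observations of arms $i$ and $j$, we have $s_{ij}^2\ge\Cov(\theta_i-\theta_j,X)^2/\Var(X)$. Taking the difference of the two sample means, and then the sample mean of arm $1$, gives
\begin{equation}\label{eq:slower}
s^2\ge\frac{\delta^4}{\delta^2+2/\bar H},\qquad s^2\ge\frac{\chi^2}{d_{11}+1/\bar H}.
\end{equation}

Now fix any policy and $t\ge1$. Split each $Z_r$ into independent $N(0,1/2)$ variables $Z_r'$ and $Z_r''$. Reveal $\theta_1+Z_r'$ for all $r\le t$ at the start, and reveal $\theta_{A_r}-\theta_1+Z_r''$ after the $r$-th play. These data determine the original observations. Write the posterior mean of $g$ at time $t$ as $m'+m''$, where $m'$ is its value after the initial revelation.

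For a single standard normal variable $\xi$ and all $j$,
\[
\langle v_j-v_1,m'\rangle=(d_{1j}-d_{11})\,\xi\big/\sqrt{d_{11}+1/(2t)}.
\]
The vector $m''$ is a sum of $t$ martingale increments. If $\Sigma\preceq I$ is the current posterior covariance of $g$, the $r$-th increment has conditional second moment at most $2|\Sigma(v_{A_r}-v_1)|^2\le2\delta^2$. Therefore
\[
\sE\theta_{A_{t+1}}=\sE\langle v_{A_{t+1}}-v_1,m'+m''\rangle\le\frac{\chi}{\sqrt{d_{11}+1/(2t)}}+\delta^2\sqrt{2t}.
\]
The right side, extended by zero at $t=0$, is concave and increasing. Jensen's inequality and \eqref{eq:slower} give
\[
V\le\sqrt2\,s+s\sqrt{4+2\bar H\delta^2}\le C(1+\delta\sqrt H)s.
\]
If $\bar H\delta^2\le1$, this proves the theorem. Otherwise $s\ge\delta/\sqrt3$, and also $V\le\sE\max_j(\theta_j-\theta_1)\le\delta\sqrt{2\log K}\le s\sqrt{6\log K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}(i)]
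If the precisions are equal, rescale them to one. Then $\delta\sqrt H\le2$ and Theorem \ref{thm:two} applies.

In general, let $s=\max_{i,j}\sqrt{P_i}\,|d_{ij}-d_{i1}|$ and $J_t=\sum_{r\le t}P_{A_r}v_{A_r}v_{A_r}^\top$. The posterior mean of $\theta_j-\theta_1$ is a sum as in (F1), whose squared coefficients add up to
\[
(v_j-v_1)^\top\big(I-(I+J_t)^{-1}\big)(v_j-v_1)\le(v_j-v_1)^\top J_t(v_j-v_1)\le ts^2.
\]
Hence $V\le s\sqrt{2H\log K}$. For a maximising pair $(i,j)$, play arm $i$ for $\bar H$ rounds, and then commit to whichever of the arms $1$ and $j$ has the larger posterior mean. This policy has value
\[
\frac{\beta^{\bar H}}{\sqrt{2\pi}}\,\frac{s\sqrt{\bar H}}{\sqrt{1+\bar HP_id_{ii}}}\ge cs\sqrt H.\qedhere
\]
\end{proof}

\subsection{A geometric bound for adaptive policies}

\begin{Lemma}\label{lem:adaptive}
Let $|v_j|\le1$ for all $j$. Suppose that, whenever $W$ is spanned by at most $T$ of the $v_j$, at most $M$ distinct vectors $v_j$ satisfy $|\Pi_Wv_j|^2>\eps_0$. Add a safe arm paying $b>0$. Then for every policy and every $t\le T$, the expected reward in round $t+1$ is at most
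\[
b+\int_b^\infty\big(Ke^{-x^2/(8\eps_0)}+Me^{-x^2/8}\big)\,dx.
\]
\end{Lemma}

\begin{proof}
Let $\cF_t$ be generated by all the noise variables, all the randomness of the policy and $\theta_{A_1},\dots,\theta_{A_t}$. Assign the vector $0$ to the safe arm, and let $\Pi_t$ project onto the span of $v_{A_1},\dots,v_{A_t}$. Both $A_t$ and $\Pi_t$ are $\cF_{t-1}$-measurable. Write $\Pi_t-\Pi_{t-1}=\omega_t\omega_t^\top$, where $\omega_t$ is a predictable vector of norm zero or one. Gaussian conditioning gives
\[
m_{t,j}:=\sE[\theta_j|\cF_t]=\sum_{r\le t}\langle\omega_r,v_j\rangle\langle\omega_r,g\rangle,\qquad\sum_{r\le t}\langle\omega_r,v_j\rangle^2=|\Pi_tv_j|^2,
\]
and $\langle\omega_r,g\rangle$ is conditionally standard normal when $\omega_r\ne0$.

Let $\zeta_j$ be the first $r$ with $|\Pi_rv_j|^2>\eps_0$. The event $\{\zeta_j\le r\}$ belongs to $\cF_{r-1}$. Split $m_{t,j}$ into the terms with $r<\zeta_j$ and those with $r\ge\zeta_j$. Each of the $K$ first parts satisfies (F1) with $s^2=\eps_0$.

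For the second parts, list the distinct vectors $v_j$ as their times $\zeta_j$ occur, breaking ties by index. At most $M$ are listed by time $T$. For $i\in[M]$, form the sum whose $r$-th coefficient is $\langle\omega_r,v\rangle$ if the $i$-th vector $v$ has been listed by time $r$, and zero otherwise. These coefficients are predictable, so the $M$ sums satisfy (F1) with $s^2=1$. Every non-zero second part is one of them. Consequently,
\[
\sP\big(\max_jm_{t,j}>x\big)\le Ke^{-x^2/(8\eps_0)}+Me^{-x^2/8}\qquad(x>0).
\]
The expected reward in round $t+1$ is at most $b+\sE(\max_jm_{t,j}-b)_+$, and the result follows.
\end{proof}

\subsection{Counting independent tuples}

Dinur's PCP theorem \cite{Dinur} gives a constant $\gamma\in(0,1)$ and a polynomial-time map from $3$-CNF formulas with $n$ clauses to $3$-CNF formulas with $k\le n(\log n)^C$ clauses. It preserves satisfiability, and if the input is unsatisfiable then every assignment violates at least $\gamma k$ clauses of the output. Form a graph whose vertex set $\cV$ consists of the $3k$ occurrences of literals, joining two occurrences if they share a clause or are opposite. Its independence number is the largest number of simultaneously satisfiable clauses.

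Call the graph \emph{positive} if it has an independent set of size $k$, and \emph{negative} if all its independent sets have size at most $(1-\gamma)k$. By the sparsification lemma \cite{IPZ}, (H.\ref{H:eth}) also holds with $n$ counting clauses. Thus (H.\ref{H:eth}) implies, for every fixed $a>0$:
\begin{equation}\label{eq:gap}
\text{positive and negative graphs cannot be distinguished in randomised time }e^{O(k^{1-a^2})}.
\end{equation}

A tuple of vertices is \emph{independent} if no two of its entries are adjacent; repetitions are allowed. The next lemma is proved in Appendix \ref{sec:appendix}.

\begin{Lemma}\label{lem:matching}
There are rational $c_1,c_2>0$, depending only on $\gamma$, with the following property. If the graph is negative, $1\le\ell\le k$, and $\nu$ is a law on $\cV$ with $D(\nu)\le\log3+c_1$, then
\[
\nu^\ell(\text{independent})\le2e^{-c_2\ell^2/k}.
\]
\end{Lemma}

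For the rest of the paper, put $a=\eta/7<1/28$, take $k$ sufficiently large in terms of the fixed constants, and set
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\lceil k^{1-a}\rceil,\qquad q=\Big\lfloor\frac{c_2\ell^2}{10k}\Big\rfloor\asymp k^{1-2a},\qquad\tau=\lceil k^{3a}\rceil,\qquad\eps=k^{11a-1},\\
\cN=\{n\in\mathbb N:|n-\tau|\le\sqrt\tau\log k\}.
\end{gathered}
\end{equation}
Let $\cU=\cV\times[k]$ and $u=|\cU|=3k^2$. A tuple $e=(e_1,\dots,e_\ell)\in\cU^\ell$ is \emph{valid} if its entries are distinct and its projection to $\cV^\ell$ is independent. Write $\mu_e$ for its empirical measure.

If $\cI$ is an independent set of size $k$, the indicator $w$ of $(\cI\times[k])^n$ has uniform mean $3^{-n}$, and about a fraction $3^{-\ell}$ of all tuples are valid with $\mu_e^n(w)=1$. In a negative graph no function of comparable mean comes close to this, even if we ask only for $\mu_e^n(w)\ge\eps$.

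\begin{Lemma}\label{lem:count}
Suppose that the graph is negative. Let $n\in\cN$ and let $w:\cU^n\to[0,1]$ have uniform mean $\bar w\le3^{-n}\exp(\sqrt\tau\log^3k)$. Then
\[
\cE=\{e\in\cU^\ell:e\text{ is valid and }\mu_e^n(w)\ge\eps\}
\]
satisfies $|\cE|/u^\ell\le3^{-\ell}e^{-8q}$.
\end{Lemma}

\begin{proof}
Assume that $\cE$ is non-empty and let $e$ be uniform on $\cE$. Given $e$, draw $y_1,y_2,\dots$ independently from $\mu_e$.

\emph{Step 1: conditioning.} Let $h_j$ be the conditional Shannon entropy of $y_{j+1}$ given $y_1,\dots,y_j$. By exchangeability, $\log u\ge h_0\ge h_1\ge\dots\ge0$. Put $J=\lceil k^{1-3a}\rceil$. Since $\sum_{j<J}(h_j-h_{j+n})\le n\log u$, some $j<J$ satisfies $h_j-h_{j+n}\le n\log u/J$. Fix this $j$ and write
\[
Y=(y_1,\dots,y_j),\qquad\nu=\cL(y_{j+1}|Y),\qquad Q=\cL(y_{j+1},\dots,y_{j+n}|Y).
\]
All marginals of $Q$ equal $\nu$, so
\[
\sE\KL(Q\|\nu^n)=\sum_{i=0}^{n-1}(h_j-h_{j+i})\le n^2\log u/J.
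\]
We always have $Q(w)=\sE[\mu_e^n(w)|Y]\ge\eps$. If $\nu^n(w)\le\eps/4$, then (F2), the bound $w\le1$ and the triangle inequality give
\[
\KL(Q\|\nu^n)\ge\big(\sqrt{Q(w)}-\sqrt{\nu^n(w)}\big)^2\ge\eps/4.
\]
By Markov's inequality,
\begin{equation}\label{eq:bad}
\sP\big(\nu^n(w)\le\eps/4\big)\le\frac{4n^2\log u}{J\eps}=O(k^{-2a}\log k).
\end{equation}

\emph{Step 2: a bound for product laws.} We claim that every law $\nu$ on $\cU$ with $\nu^n(w)>\eps/4$ satisfies
\begin{equation}\label{eq:product}
\ell D(\nu)-\log\nu^\ell(\text{valid})\ge\ell\log3+9q.
\end{equation}
Let $\Lambda(y)=\max\{\log(u\nu(y)),-\log u\}$. Then $|\Lambda|\le\log u$. Also $\nu(\Lambda)\le D(\nu)+1/u$, because $x\log(u^{-2}/x)\le u^{-2}$ for $x>0$. By Hoeffding's inequality, outside a set of $\nu^n$-measure $e^{-c\log^2k}\le\eps/8$,
\[
\sum_{i=1}^n\Lambda(y_i)\le nD(\nu)+1+\sqrt n\log^2k.
\]
The density of $\nu^n$ with respect to the uniform law is at most $\exp\sum_i\Lambda(y_i)$. Therefore
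\[
\eps/8\le\bar w\exp\big(nD(\nu)+1+\sqrt n\log^2k\big),
\]
which gives $D(\nu)\ge\log3-O(\tau^{-1/2}\log^3k)$. By \eqref{eq:params}, $\ell D(\nu)\ge\ell\log3-o(q)$.

If $D(\nu)>\log3+c_1$, then \eqref{eq:product} holds because $q=o(\ell)$. Otherwise Lemma \ref{lem:matching} applies to the projection of $\nu$ to $\cV$, since projecting does not increase $D$. It gives $-\log\nu^\ell(\text{valid})\ge10q-\log2$, and \eqref{eq:product} follows again.

\emph{Step 3: counting.} The set $\cE$ and the measure $\mu_e$ are invariant under permutations of the entries of $e$. Hence all the laws $\cL(e_i|Y)$ coincide. Their average is $\sE[\mu_e|Y]=\nu$, so each equals $\nu$. As $\cL(e|Y)$ is supported on valid tuples,
\[
D\big(\cL(e|Y)\big)=\ell D(\nu)+\KL\big(\cL(e|Y)\|\nu^\ell\big)\ge\ell D(\nu)-\log\nu^\ell(\text{valid})\ge0.
\]
The mean of the left side is $\log(u^\ell/|\cE|)$ plus the mutual information of $e$ and $Y$, and the latter is at most $J\log u$. Combining \eqref{eq:bad} and \eqref{eq:product},
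\[
\log(u^\ell/|\cE|)\ge\big(1-O(k^{-2a}\log k)\big)(\ell\log3+9q)-J\log u\ge\ell\log3+8q,
\]
since both error terms are $O(k^{1-3a}\log k)=o(q)$.
\end{proof}

\subsection{Analysis of the squared exponential bandit}

\paragraph{The instance.} Index coordinates by $\cU\times[k^4]$, so that $p=3k^6$, and set
\begin{equation}\label{eq:instance}
\begin{gathered}
K=3^\ell4^q,\qquad L=\ell k^4,\qquad\lambda=\tau/L,\qquad b=\lceil k^{6a}\rceil,\\
R=\sum_{n\in\cN}\binom{p/3}{n},\qquad H=kR,\qquad T=kH.
\end{gathered}
\end{equation}
Generate $K$ points independently, as follows. Draw $e$ uniformly from $\cU^\ell$. If $e$ is not valid, take $x=0$. If it is valid, put independent uniform signs in the $L$ coordinates $\{e_1,\dots,e_\ell\}\times[k^4]$ and zeros elsewhere. We have
\begin{equation}\label{eq:sizes}
\log K\asymp k^{1-a},\qquad\log T=O(k^{3a}\log k).
\end{equation}
The instance is constructed in time $K^{O(1)}$, and $p$ and $H$ obey the restrictions in Theorem \ref{thm:se}.

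\paragraph{The feature map.} For $z\in\sR^p$ and multi-indices $\alpha\in\{0,1,2,\dots\}^p$, let
\[
\phi_\alpha(z)=e^{-|z|^2/2}z^\alpha/\sqrt{\alpha!}.
\]
Then $\langle\phi(z),\phi(z')\rangle=e^{-|z-z'|^2/2}$. We may therefore take $v_j=\phi(\sqrt\lambda\,x_j)$, with $g$ standard Gaussian on the span of these vectors.

Suppose that $z=\sqrt\lambda\,x$ comes from a valid tuple, so that $|z|^2=\tau$. The numbers $\phi_\alpha(z)^2$ form the law of independent Poisson variables with means $z_i^2$. Equivalently, they form the law of the occupation counts of a Poisson$(\tau)$ number of independent uniform draws from the support of $x$. Let $\cG$ be the set of $\alpha\in\{0,1\}^p$ whose number of ones lies in $\cN$. The Poisson tail bound, and a union bound for repeated draws, give
\begin{equation}\label{eq:tail}
\sum_{\alpha\notin\cG}\phi_\alpha(z)^2\le2e^{-(\log^2k)/3}+\tau^2/L\le1/k.
\end{equation}

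\begin{Lemma}\label{lem:positive}
If the graph is positive, then $V\ge c\sqrt q$ with probability $1-o(1)$.
\end{Lemma}

\begin{proof}
Let $\cI$ be an independent set of size $k$, and let $\cP$ be the set of arms whose tuples are valid and have all their entries in $\cI\times[k]$. Each arm belongs to $\cP$ with probability at least $3^{-\ell}(1-\ell^2/(2k^2))\ge3^{-\ell}/2$. Thus $|\cP|\ge4^{q-1}$ with probability $1-o(1)$.

For two different valid arms, Hoeffding's inequality gives $\langle x_i,x_j\rangle\le L/2$ except with probability $e^{-L/8}$. As $K^2e^{-L/8}\to0$, we may assume that $d_{ij}\le e^{-\tau/2}$ for all distinct $i,j\in\cP$. Sudakov's inequality \cite[Chapter 13]{BLM} then yields
\[
\sE\max_{j\in\cP}\theta_j\ge c\sqrt{\log|\cP|}.
\]

For $H$ rounds, play an arm of $\cP$ with the largest posterior variance, breaking ties by index. This sequence does not depend on the observations, so its expected reward is zero. Let $s^2$ be the largest posterior variance in $\cP$ at the end, and let $S=\sum_{t\le H}v_{A_t}v_{A_t}^\top$. Each play multiplies the determinant of the posterior precision of $g$ by at least $1+s^2$. Hence $H\log(1+s^2)\le\log\det(I+S)$.

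Let $W_0$ be spanned by the coordinates $\alpha\in\cG$ supported in $\cI\times[k]\times[k^4]$. It has dimension $R$. By \eqref{eq:tail}, every $v_j$ with $j\in\cP$ has squared distance at most $1/k$ from $W_0$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the arithmetic--geometric mean inequality on $W_0$, and $\log(1+x)\le x$ on its complement, we get
\[
\log\det(I+S)\le R\log(1+H/R)+H/k=o(H).
\]
So $s=o(1)$. The posterior means $m_j$ therefore satisfy
\[
\sE\max_{j\in\cP}m_j\ge\sE\max_{j\in\cP}\theta_j-\sE\max_{j\in\cP}(\theta_j-m_j)\ge(c-\sqrt2\,s)\sqrt{\log|\cP|}.
\]
Committing to the best posterior mean earns $\beta^H\ge1/4$ times this amount.
\end{proof}

\begin{Lemma}\label{lem:subspace}
Suppose that the graph is negative, and let $W$ be a fixed subspace of the feature space with $\dim W\le T$. A random point $x$, generated as above from a tuple $e$, satisfies
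\[
\sP\big(e\text{ is valid and }|\Pi_W\phi(\sqrt\lambda\,x)|^2>4\eps\big)\le1/K.
\]
\end{Lemma}

\begin{proof}
Write $f(z)=|\Pi_W\phi(z)|^2$, and let $\pi_\alpha\in[0,1]$ be the diagonal entries of $\Pi_W$. Their sum is at most $T$.

\emph{Step 1: averaging over the signs.} For $n\in\cN$, define $w_n:\cU^n\to[0,1]$ as follows. Given $y_1,\dots,y_n$, draw $i_1,\dots,i_n$ independently and uniformly from $[k^4]$, and let $\alpha$ be the occupation counts of the coordinates $(y_1,i_1),\dots,(y_n,i_n)$. Let $w_n(y_1,\dots,y_n)$ be the mean of $\pi_\alpha\mathbf 1(\alpha\in\cG)$.

Each $\alpha\in\cG$ of size $n$ arises from $n!$ ordered lists of coordinates, so the uniform mean satisfies $\bar w_n\le n!\,T/p^n$. For $n,n'\in\cN$,
\[
\binom{p/3}{n'}\le\frac{(p/3)^{n'}}{n'!}\le\frac{(p/3)^n}{n!}\,p^{|n-n'|}.
\]
Since $T=k^2R$, it follows that
\[
\bar w_n\le3^{-n}k^2|\cN|\,p^{2\sqrt\tau\log k}\le3^{-n}\exp(\sqrt\tau\log^3k).
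\]
By Lemma \ref{lem:count}, the probability that $e$ is valid with $\mu_e^n(w_n)\ge\eps$ for some $n\in\cN$ is at most $|\cN|3^{-\ell}e^{-8q}\le1/(2K)$.

Fix any other valid $e$ and put $z=\sqrt\lambda\,x$. Let $\phi^\cG$ be $\phi$ with the coordinates outside $\cG$ set to zero. Distinct multilinear monomials in independent signs are orthogonal, so
\[
\sE\big[|\Pi_W\phi^\cG(z)|^2\,\big|\,e\big]=\sum_{\alpha\in\cG}\pi_\alpha\phi_\alpha(z)^2=\sum_{n\in\cN}\frac{e^{-\tau}\tau^n}{n!}\,\mu_e^n(w_n)\le\eps.
\]
Together with \eqref{eq:tail}, this gives $\sE[f(z)|e]\le2\eps+2/k\le3\eps$.

\emph{Step 2: concentration.} For a unit vector $\omega\in\sR^p$, the curve $\psi(r)=\phi(z+r\omega)$ satisfies $\langle\psi(r),\psi(r')\rangle=e^{-(r-r')^2/2}$. Hence $|\psi|=|\psi'|=1$ and $|\psi''|=\sqrt3$. It follows that $|\nabla f|\le2$ and $\nabla^2f\succeq-4I$ on $\sR^p$.

The function $F(x)=f(\sqrt\lambda\,x)+2\lambda|x|^2$ is thus convex. On the cube $[-1,1]^L$ determined by $e$, its Lipschitz constant is at most $\sqrt\lambda(2+4\sqrt\tau)\le6\tau/\sqrt L$. At the vertices of this cube, the added term is the constant $2\tau$. A convex $s$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $y$ with probability at most $e^{-y^2/(8s^2)}$ \cite[Theorem 6.10]{BLM}. Therefore
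\[
\sP\big(f(z)>4\eps\,\big|\,e\big)\le\exp\Big(-\frac{\eps^2L}{288\tau^2}\Big)\le e^{-k}\le\frac1{2K}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:negative}
If the graph is negative, then $V\le V_b=b$ with probability $1-o(1)$.
\end{Lemma}

\begin{proof}
Fix a set of $T$ indices, and condition on the corresponding arms. Let $W$ be their span. The remaining arms are independent of $W$. By Lemma \ref{lem:subspace}, the probability that $kT$ of them are valid with $|\Pi_Wv_j|^2>4\eps$ is at most
\[
\binom K{kT}K^{-kT}\le\frac1{(kT)!}\le e^{-kT}.
\]
There are at most $K^T$ sets of indices, and $\log K=o(k)$. All invalid arms share one vector. So, with probability $1-o(1)$, the hypothesis of Lemma \ref{lem:adaptive} holds with $\eps_0=4\eps$ and $M=2kT$.

By \eqref{eq:params}, \eqref{eq:instance} and \eqref{eq:sizes}, we have $b^2/\eps\ge k^{1+a}$, $b^2=o(k)$ and $\log M=o(b^2)$. The integral in Lemma \ref{lem:adaptive} is therefore at most $e^{-b^2/10}$.

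Until a policy first leaves the safe arm it learns nothing, so it suffices to consider policies which leave it in round one. That round has expected reward zero. Rounds $2,\dots,T+1$ are covered by Lemma \ref{lem:adaptive}. In any later round, the expected reward exceeds $b$ by at most $\sE(\max_j\theta_j)_+\le\sqrt{2\log(K+1)}$. Since $\beta^T\le e^{-k}$, the value of such a policy is at most
\[
b-\frac bH+e^{-b^2/10}+e^{-k}\sqrt{2\log(K+1)}.
\]
This is less than $b$, because $\log H=o(b^2)$. Hence it is optimal to play the safe arm for ever.
\end{proof}

To pass from values to planners we use the following lemma, proved in Appendix \ref{sec:appendix}.

\begin{Lemma}\label{lem:simulate}
Consider instances with $N=K^{O(1)}$, $H\le\sqrt K$, $\Tr d\le K$ and $\max_iP_i\le1$. For any fixed $C$, the value of a planner with exponent $(\log K)^a$ can be estimated within $K^{-C}$, with probability $1-o(1)$, in time $\exp\big(O((\log K)^{1+a})\big)$.
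\end{Lemma}

\begin{proof}[Proof of Theorems \ref{thm:se} and \ref{thm:premium}]
By Lemmas \ref{lem:positive} and \ref{lem:negative}, with probability $1-o(1)$, a positive graph gives $V_b\ge V\ge ck^{1/2-a}$ and a negative graph gives $V\le V_b=b$. Since $\log K\asymp k^{1-a}$ and $\eta=7a$, for large $k$ we have
\[
ck^{1/2-a}\ge3b\,(\log K)^{1/2-\eta},\qquad1\le b\le(\log K)^\eta.
\]
An algorithm as in Theorem \ref{thm:se}(i) or Theorem \ref{thm:premium} would thus distinguish positive from negative graphs. Its running time would be $\exp\big(O((\log K)^{1+a})\big)=e^{O(k^{1-a^2})}$, contradicting \eqref{eq:gap}.

A planner as in Theorem \ref{thm:se}(ii) would have value at least $3b$ in the positive case and at most $b$ in the negative case. Lemma \ref{lem:simulate} gives the same contradiction.
\end{proof}

\begin{Remark}
The negative case bounds the expected reward in each of the first $T+1$ rounds by $b+1$, even without noise. The policy in the positive case explores for only $H$ rounds. Hence Theorem \ref{thm:se}(i) also holds for the average reward over a finite horizon $2H$, and for the reward of a single recommendation after $H$ evaluations, with any common noise variance in $[0,1]$.
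\end{Remark}

\subsection{Analysis of the small-variance bandit}

\begin{proof}[Proof of Theorem \ref{thm:small}(ii)]
Keep $\ell$ and $q$ from \eqref{eq:params}, and put $r=\lceil3k/q\rceil\asymp k^{2a}$. Draw $K_1=3^\ell4^q$ \emph{columns} and $K_2=\lceil(3/2)^\ell4^q\rceil$ \emph{rows}, independently and uniformly from $\cV^\ell$. Let $\sigma_{ij}$ be an independent uniform sign if column $j$ is an independent tuple sharing no vertex with row $i$. Otherwise let $\sigma_{ij}=0$.

\emph{Step 1: the matrix.} Suppose that the graph has an independent set $\cI$ of size $k$. With probability $1-o(1)$, at least $4^q/2$ columns lie inside $\cI$ and at least $q$ rows avoid $\cI$. Fix $q$ such rows. Every pattern in $\{-1,1\}^q$ then appears on these rows in some column, except with probability $2^q(1-2^{-q})^{4^q/2}=o(1)$.

Suppose instead that the graph is negative. For $B\subseteq\cV$ with $|B|=(1+y)k$, let $E_1$ be the expected number of independent columns inside $B$, and $E_2$ the expected number of rows avoiding $B$. We have $\min\{E_1,E_2\}\le e^{-q}$, by the following three cases.
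\begin{itemize}
\item If $y\ge6q/\ell$, then $E_2\le2\cdot4^q(1-y/2)^\ell\le2\cdot4^qe^{-3q}$.
\item If $1+y\le e^{-c_1}$, then $E_1\le4^qe^{-c_1\ell}$.
\item Otherwise Lemma \ref{lem:matching} applies to the uniform law on $B$, and $E_1\le4^qe^{6q}\cdot2e^{-10q}$.
\end{itemize}
The probability that $B$ contains $r$ independent columns and is avoided by $r$ rows is therefore at most $e^{-qr}\le e^{-3k}$. An $r\times r$ submatrix without zeros would provide such a set $B$, namely the union of its columns. There are $8^k$ sets, so with probability $1-o(1)$ there is no such submatrix.

\emph{Step 2: the bandit.} Put $K=K_1+K_2$, $\kappa=K^{-C_0-3}$ and $H=q$. Each row $i$ gives a \emph{probe} arm with precision one, and the means $\theta_i$ of the probes are independent $N(0,\kappa)$ variables. Each column $j$ gives a \emph{target} arm with mean $\sum_i\sigma_{ij}\theta_i$ and precision $K^{-4}$. Then $\Tr d\le\kappa K^2$ and $\log K\asymp k^{1-a}$, and the restrictions in the theorem hold.

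In the positive case, play each of the $q$ chosen probes once. Then commit to a target whose signs agree with the $q$ observations. This gives
\begin{equation}\label{eq:smallpos}
V\ge\beta^q\,q\sqrt{2/\pi}\;\kappa/\sqrt{1+\kappa}\ge cq\kappa.
\end{equation}

\emph{Step 3: the negative case.} Fix a policy and $t\ge1$. Let $\sP_0$ be the law under which observations from targets are pure noise. For the joint law of $\theta$ and the history up to the choice of $A_{t+1}$, the chain rule gives $\KL(\sP\|\sP_0)\le\frac12tK^{-4}\Tr d$. The second moment of $\theta_{A_{t+1}}$ is at most $\Tr d$ under either law. By the Cauchy--Schwarz inequality and (F2),
\[
|\sE\theta_{A_{t+1}}-\sE_0\theta_{A_{t+1}}|\le2\sqrt{\Tr d\cdot\KL(\sP\|\sP_0)}\le\kappa\sqrt{2t}.
\]
Extend $\sigma$ by putting $\sigma_{ij}=\mathbf 1(i=j)$ for probes $i,j$, and $\sigma_{ij}=0$ when $i$ is a target. Under $\sP_0$, the posterior mean of any arm $j$ is
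\[
\sum_{s\le t}\sigma_{A_sj}\,b_s\xi_s,
\]
where $b_s\in[0,\kappa]$ is predictable and $\xi_s$ is conditionally standard normal.

We describe the sequence $(\sigma_{A_sj})_{s\le t}$ by a short code. Record the time and the sign at the first play of each of the first $r$ distinct probes $i$ with $\sigma_{ij}\ne0$, or of all of them if fewer than $r$ are played. Up to the $r$-th recorded time, or throughout if there is none, $\sigma_{A_sj}$ is the recorded sign when $A_s$ is a probe already recorded, and zero otherwise. Once $r$ probes have been recorded, fewer than $r$ arms have non-zero entries at all of them. Add to the code the rank of $j$ among these arms, which determines the rest of the sequence.

There are at most $r(2t+1)^r$ codes. Each fixed code defines a predictable sequence in $\{-1,0,1\}$, if we use zero whenever its instructions cannot be followed. On every path, each arm's sequence is produced by some code. Thus (F1) gives
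\[
\sE_0\theta_{A_{t+1}}\le\kappa\sqrt{2t\log\big(r(2t+1)^r\big)}.
\]
Averaging over $t$, with the inequalities of Cauchy--Schwarz and Jensen, we obtain
\begin{equation}\label{eq:smallneg}
V\le C\kappa\sqrt{qr\log q}.
\end{equation}

The ratio of \eqref{eq:smallpos} to \eqref{eq:smallneg} is at least $ck^{1/2-2a}/\sqrt{\log k}\ge3(\log K)^{1/2-\eta}$. By Lemma \ref{lem:simulate}, a planner as in the statement would distinguish the two cases in time $e^{O(k^{1-a^2})}$. This contradicts \eqref{eq:gap}.
\end{proof}

\appendix
\section{Proofs of supporting results}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:matching}]
For a small constant $\xi>0$, let $B=\{v:\nu(v)\ge\xi/k\}$, so that $\nu(B)\ge1-3\xi$. Suppose that $|B|\le(1-\gamma/2)k$. Applying the data processing inequality to the indicator of $B$, with $h$ the binary entropy, we find
\[
D(\nu)\ge\nu(B)\log\frac{3k}{|B|}-h(\nu(B))\ge(1-3\xi)(\log3+\gamma/2)-h(3\xi).
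\]
For $\xi$ small in terms of $\gamma$, this exceeds $\log3+\gamma/4$. Choosing $c_1\le\gamma/4$, we conclude that $|B|>(1-\gamma/2)k$. The vertices of $B$ missed by a maximal matching in $B$ form an independent set. Such a matching therefore has at least $\gamma k/4$ edges.

Take a Poisson$(\ell/2)$ number of independent draws from $\nu$. Different vertices are hit independently, and each vertex of $B$ is hit with probability at least $1-e^{-\xi\ell/(2k)}\ge\xi\ell/(4k)$. The probability that no edge of the matching has both ends hit is at most $\exp\big(-\gamma\xi^2\ell^2/(64k)\big)$. With probability at least $1/2$ there are at most $\ell$ draws, so this probability is also at least $\frac12\nu^\ell(\text{independent})$. Any rational $c_2\in(0,\gamma\xi^2/64]$ suffices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:simulate}]
The rounds after time $K$ contribute at most $e^{-\sqrt K}\sqrt{\Tr d}$ in absolute value, so we discard them. The first $K$ decisions take at most $B=\exp\big(O((\log K)^{1+a})\big)$ steps in total, where we may assume $B\ge\max\{K,N\}$. They use at most $B$ digits of each observation.

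In time polynomial in $B$, we can approximate a square root of $d$ and generate $\theta$ and the noise so that all potential observations are accurate to $2^{-2B}$, outside an event of probability $2^{-B}$. Given $\theta$ and the past, each true observation has a normal density bounded by one. The probability that the approximation changes any digit read by the planner is therefore $O(K2^{-B})$.

The normalised discounted sum of the $\theta_{A_t}$ has second moment at most $\Tr d\le K$. By Chebyshev's inequality, the average of $K^{2C+2}$ independent runs has the required accuracy with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIM} {\sc S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz}, {\em AM with multiple Merlins}, in IEEE Conference on Computational Complexity, 2014.

\bibitem{BPS} {\sc S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz}, {\em Agnostic online learning}, in Conference on Learning Theory, 2009.

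\bibitem{BLM} {\sc S.~Boucheron, G.~Lugosi, and P.~Massart}, {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{BH} {\sc F.~G.~S.~L. Brand\~ao and A.~W. Harrow}, {\em Quantum de Finetti theorems under local measurements with applications}, in ACM Symposium on Theory of Computing, 2013.

\bibitem{BKRW} {\sc M.~Braverman, Y.~K. Ko, A.~Rubinstein, and O.~Weinstein}, {\em ETH hardness for densest-$k$-subgraph with perfect completeness}, in ACM--SIAM Symposium on Discrete Algorithms, 2017.

\bibitem{Chal} {\sc P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan}, {\em From Gap-ETH to FPT-inapproximability: clique, dominating set, and more}, in IEEE Symposium on Foundations of Computer Science, 2017.

\bibitem{CT} {\sc S.~N. Cohen and T.~Treetanthiploet}, {\em Asymptotic Randomised Control with applications to bandits}, arXiv:2010.07252.

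\bibitem{DHK} {\sc V.~Dani, T.~P. Hayes, and S.~M. Kakade}, {\em Stochastic linear optimization under bandit feedback}, in Conference on Learning Theory, 2008.

\bibitem{Dinur} {\sc I.~Dinur}, {\em The PCP theorem by gap amplification}, Journal of the ACM, 54 (2007).

\bibitem{EFG} {\sc J.~Edwards, P.~Fearnhead, and K.~Glazebrook}, {\em On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits}, arXiv:1607.05970.

\bibitem{FPD} {\sc P.~Frazier, W.~Powell, and S.~Dayanik}, {\em The knowledge-gradient policy for correlated normal beliefs}, INFORMS Journal on Computing, 21 (2009).

\bibitem{GJ} {\sc J.~C. Gittins and D.~M. Jones}, {\em A dynamic allocation index for the sequential design of experiments}, in Progress in Statistics, North-Holland, 1974, pp.~241--266.

\bibitem{GM} {\sc S.~Guha and K.~Munagala}, {\em Approximation algorithms for Bayesian multi-armed bandit problems}, arXiv:1306.3525.

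\bibitem{IPZ} {\sc R.~Impagliazzo, R.~Paturi, and F.~Zane}, {\em Which problems have strongly exponential complexity?}, Journal of Computer and System Sciences, 63 (2001).

\bibitem{Jiang} {\sc S.~Jiang, G.~Malkomes, G.~Converse, A.~Shofner, B.~Moseley, and R.~Garnett}, {\em Efficient nonmyopic active search}, in International Conference on Machine Learning, 2017.

\bibitem{KG} {\sc A.~Krause and C.~Guestrin}, {\em Optimal value of information in graphical models}, Journal of Artificial Intelligence Research, 35 (2009).

\bibitem{M17} {\sc P.~Manurangsi}, {\em Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph}, in ACM Symposium on Theory of Computing, 2017.

\bibitem{M23} {\sc P.~Manurangsi}, {\em Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique}, in Innovations in Theoretical Computer Science, 2023.

\bibitem{PT} {\sc C.~H. Papadimitriou and J.~N. Tsitsiklis}, {\em The complexity of optimal queuing network control}, Mathematics of Operations Research, 24 (1999).

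\bibitem{RT} {\sc P.~Raghavendra and N.~Tan}, {\em Approximating CSPs with global cardinality constraints using SDP hierarchies}, in ACM--SIAM Symposium on Discrete Algorithms, 2012.

\bibitem{RVR} {\sc D.~Russo and B.~Van~Roy}, {\em Learning to optimize via information-directed sampling}, Operations Research, 66 (2018).

\bibitem{RPF} {\sc I.~O. Ryzhov, W.~B. Powell, and P.~I. Frazier}, {\em The knowledge gradient algorithm for a general class of online learning problems}, Operations Research, 60 (2012).

\bibitem{SV} {\sc M.~Sellke and G.~Valiant}, {\em Thompson sampling is 2-competitive for mistakes}, arXiv:2607.12389.

\bibitem{SKKS} {\sc N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger}, {\em Gaussian process optimization in the bandit setting: no regret and experimental design}, in International Conference on Machine Learning, 2010.

\end{thebibliography}

\end{document}
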